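# Kardar–Parisi–Zhang fluctuations in the "Echo chamber" regime of social learning collectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mori–Nakayama–Hisakado model of $N$ social learning agents in a restless bandit, in continuous time and with infinitely many good arms. Copying succeeds with probability $q_O$, arms turn bad at rate $q_C$, and we assume $q_O>q_C/2$. The copying probability $p$ tends to one, with $\ln\frac1{1-p}\gg(\ln N)^{1/2}$ and $\ln\frac1{1-p}\big/(\ln N)^{2/3}\to b\in[0,\infty)$. We prove that the stationary number of arms known by at least $N^u$ agents follows a power law with exponent $1-\delta<1$, where $\delta\sim\ln\frac1{1-p}/\ln N$. The deviation of its logarithm from this law converges, in finite-dimensional distributions, to a Brownian bridge in $u$ with an explicit variance proportional to $b^3$. For $b>0$ the deviation recurs with a period of order $\ln N$. On the time scale $(\ln N)^{7/3}$ it converges, in a time-averaged sense, to the increments of a solution of the Kardar–Parisi–Zhang equation on a circle, although the model has no spatial structure.

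## I. INTRODUCTION

Copying others is a cheap way to learn, but it brings no new information into a group. In the tournament of Rendell et al. [1], strategies that nearly always copied did best, while populations that only copied did badly. This makes the behavior of a large population of almost pure copiers a basic question about social learning.

Mori, Nakayama and Hisakado [2] proposed a minimal model for this question, a Yule–Simon process [3] in which whole arms are lost at random. Their mean field analysis gives a Yule distribution of agents among arms, with tail exponent $\gamma>1$. It applies above a system size $N_s$ with $\ln N_s\propto1/(\gamma-1)$. They associated the regime $N<N_s$ with the "Echo chamber," using an exact solution for one good arm and simulations of small systems. Later work treated learning dynamics with one good arm [4], and a related model with catastrophes was studied by moment closure [5]. These works do not give the law of a large many-arm system with $N<N_s$.

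In this paper we find that law in the range of parameters stated in the abstract, where $N\ll N_s$. The mechanism is a delay. An arm needs a time of order $\ln N$ to grow from one agent to a finite fraction of the population. The present competition among arms is therefore set by discoveries made that long ago, and it sets the competition equally far in the future. One delay interval becomes a circle. The loss of rare, very popular arms acts on this circle as multiplicative white noise, and the limit is the Kardar–Parisi–Zhang (KPZ) equation [6].

Treating a long delay as space is an idea from the physics of delayed systems [7]. It was linked to the KPZ equation, by formal arguments and numerics, for linear stochastic delay equations [8] and for Lyapunov vectors [9]. Rigorous KPZ limits are known for spatial models such as weakly asymmetric exclusion [10] and directed polymers [11]. We know of no earlier one for a well-mixed population. As in [10], we use an exact linearization and a martingale problem. Our weights vanish at an upper barrier, an idea familiar from branching Brownian motion with absorption [12].

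Section II defines the model and states the results. Section III constructs exact martingales, which play the role of Fourier modes. Section IV estimates their fluctuations, and Sec. V proves the theorems. Section VI gives a summary and open problems. Two computations are placed in the appendices.

## II. MODEL

An agent who knows a good arm keeps it until it turns bad. An agent who knows none acts at rate one per round. With probability $p$ he tries to copy a uniformly chosen informed agent, and he succeeds with probability $q_O$ if there is one. Otherwise he searches, and with probability $q_I$ he finds a good arm that nobody knows. Each good arm turns bad at rate $q_C$ per round. This is the model of [2] in continuous time with $M=\infty$ good arms.

We take $1/q_C$ rounds as the unit of time. Let $K_m\ge1$ be the number of agents who know arm $m$. For a size $k$ we always write $y=k/N$. Put
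$$y_m=\frac{K_m}N,\quad x=\sum_my_m,\quad A=\frac{pq_O}{q_C},\quad \varepsilon=\frac{(1-p)q_I}{pq_O}=\gamma-1,\quad \lambda=A\frac{1-x}{x},$$
with $\lambda=0$ if $x=0$. The transitions are:

- $K_m\to K_m+1$ at rate $\lambda K_m$;
- a new arm with one agent appears at rate $\varepsilon AN(1-x)$;
- each arm is removed at rate $1$.

The empty state is accessible from every state, so the stationary law is unique. We write $L_t=\int_0^t\lambda\,ds$ and $\Lambda=\ln N$. Throughout, $q_I,q_O,q_C>0$ are fixed, $p=p_N$, and
$$a:=\frac{q_O}{q_C}>\frac12,\qquad \frac{\ln\frac1{1-p}}{\Lambda^{1/2}}\to\infty,\qquad \frac{\ln\frac1{1-p}}{\Lambda^{2/3}}\to b\in[0,\infty).\tag{A}$$

For complex $z$ with $\operatorname{Re}z\ge0$, define
$$e_z(k)=\prod_{j=k}^{N-1}\frac j{j+z},\qquad w_z(k)=\frac{e_z(k)-y}{1-z},\qquad F(z)=\varepsilon Nw_z(1).$$
If $t_k$ is the time that a rate-one Yule process needs to grow from $k$ to $N$, then
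$$e_z(k)=\mathrm Ee^{-zt_k},\qquad e_1(k)=y,\qquad w_z(k)=\mathrm E\Big[e^{-t_k}\int_0^{t_k}e^{(1-z)s}ds\Big].\tag1$$
Thus $F$ decreases for real $z$. Let $\alpha=1-\delta$ be the real root of $F(\alpha)=1$. For bounded $z$, Stirling's formula gives
$$Ne_z(1)=\Gamma(1+z)N^{1-z}(1+O(1/N)).\tag2$$
Hence $\delta\sim\Lambda^{-1}\ln(1/\varepsilon)$ and $\varepsilon N^\delta\sim\delta$. With $\psi$ the digamma function, put
$$P=\Lambda-\frac1\delta-\psi(1+\alpha),\qquad n=\delta P,\qquad T=n^2P .$$
Then $P\sim\Lambda$, both $\varepsilon$ and $N^{-\delta}$ are smaller than any power of $1/\Lambda$, and
$$\Lambda^{-1/2}\ll\delta\lesssim\Lambda^{-1/3},\qquad \Lambda^2\ll T\lesssim\Lambda^{7/3},\qquad \delta T/P^2\to b^3 .\tag3$$

The noise strength $\beta\ge0$ is defined by
$$\beta^2=b^3\sigma^2,\qquad \sigma^2=\int_0^\infty\ln^2Y(r)\,dr,\qquad Y(r)=a\int_0^1s^{a-1}\frac{rs}{1+rs}\,ds.\tag4$$
The integral $\sigma^2$ is finite exactly when $a>1/2$.

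On $\mathbb T=\mathbb R/\mathbb Z$, consider the Itô equation
$$\partial_s\mathcal Z=\tfrac12\partial_\xi^2\mathcal Z+\beta\mathcal Z\dot{\mathcal W},\qquad \mathcal Z(0)=\mu,\tag5$$
where $\dot{\mathcal W}$ is space-time white noise and $\mu$ is a probability measure. We use the following known facts ([13], Theorem 2.3 and Remark 2.6; [14], Sec. 2). A general $\beta>0$ corresponds to unit noise on a circle of length $\beta^2$.

- The mild solution lies in $L^2([0,S]\times\mathbb T)$ for every $S$. It is continuous and strictly positive for $s>0$. The function $h=\ln\mathcal Z$ is the Cole–Hopf solution of the KPZ equation.
- For every $\mu$, $h(s,\cdot)-h(s,0)$ converges in law in $C(\mathbb T)$ to $\beta B$ as $s\to\infty$. Here $B$ is a standard Brownian bridge, extended periodically.

Let $x_*=a/(1+a)$. Our main observable is the deviation of the log-log plot of arm sizes from a straight line:
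$$D_t(u)=\ln\#\{m:K_m(t)\ge N^u\}-\ln\big(x_*\delta N^{\alpha(1-u)}\big),\qquad 0<u<1 .$$

**Theorem 1 (stationary state).** *Assume (A), and let the process be stationary. Take finitely many $u_i\in(0,1)$ and times $t_i=t_i(N)\ge0$ with $t_i=o(T)$ and $t_i/(\alpha P)\to\xi_i$ in $\mathbb T$. Then, in law,*
$$\big(D_{t_i}(u_i)\big)_i\longrightarrow\big(\beta[B(\xi_i-u_i)-B(\xi_i)]\big)_i .$$

For the dynamics, write $w=w_\alpha$ and define
$$W=\sum_mw(K_m),\qquad H_t=t-\alpha L_t+\ln\frac P{W(0)}.$$
Let $\mu_N$ be the probability measure on $\mathbb T$ that puts mass $w(K_m(0))/W(0)$ at $-\Lambda^{-1}\ln y_m(0)$.

**Theorem 2 (KPZ limit).** *Assume (A). Take deterministic initial states with $W(0)\ge\delta^{-1/2}$ and $\mu_N\to\mu$ weakly, and fix $S>0$. The processes can be coupled with the solution of (5) so that, for each $u\in(0,1)$, both*
$$H_t+\ln x_*-h\Big(\frac tT,\frac t{\alpha P}\Big)\qquad\text{and}\qquad D_t(u)-h\Big(\frac tT,\frac t{\alpha P}-u\Big)+h\Big(\frac tT,\frac t{\alpha P}\Big)$$
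*vanish in time average. That is, each of these differences $\Delta_t$ satisfies $T^{-1}\int_0^{ST}(1\wedge|\Delta_t|)\,dt\to0$ in probability.*

The KPZ height is thus a centered time integral of the ratio of uninformed to informed agents. The condition on $W(0)$ holds, for example, when all agents know different arms. Appendix B shows that it is reached from any state in expected time $o(\Lambda)$.

## III. EXACTLY SOLVABLE MODES

Until the last step of the proof of Theorem 2, we make the empty state absorbing and set $\lambda=2$ there. We will show that this state is reached with vanishing probability.

For a function $f$ of $k$, write
$$\Sigma f=\sum_mf(K_m),\qquad Z_f=e^H\Sigma f,\qquad Z=e^Hx,\qquad \mathcal Yf(k)=k[f(k+1)-f(k)].$$
We need $\mathcal Yf$ only for $k<N$, since $\lambda=0$ when $x=1$. The *drift* of a process is the time derivative of its compensator.

Let $z=\alpha+\zeta$. The factor $e^t$ in $e^H$ cancels the mean effect of removals, so
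$$\text{drift of }e^{-\zeta L}Z_f=\lambda e^{-\zeta L}\big[Z_{\mathcal Yf-zf}+\varepsilon Nf(1)Z\big].\tag6$$
The predictable bracket of the martingale part has density
$$|e^{-\zeta L}|^2e^{2H}\Big[\Sigma|f|^2+\lambda\,\Sigma\frac{|\mathcal Yf|^2}k+\varepsilon\lambda Nx|f(1)|^2\Big].\tag7$$
Since $\mathcal Ye_z=ze_z$, we have $\mathcal Yw_z=zw_z-y$. Therefore $e^{-\zeta L}Z_{w_z}$ is a martingale whenever $F(z)=1$.

We also use $v=w_2=y(1-y)N/(N+1)$, which satisfies $\mathcal Yv=2v-y$.

**Lemma 1.** *We have $|w_z|\le w$ for $\operatorname{Re}z\ge\alpha$, and*
$$\frac k{k+1}\,y\ln\frac1y\le w\le\frac{y^\alpha-y}\delta\le\min\Big(y^\alpha\ln\frac1y,\ 1-y\Big).$$
*Uniformly in $k$ and $|\zeta|\le C/\Lambda$,*
$$e_{\alpha+\zeta}=(1+o(1))y^{\alpha+\zeta},\qquad w_{\alpha+\zeta}=(1+o(1))y^\zeta w.$$

*Proof.* The first claim follows from (1). Let $s_k=\sum_{j=k}^{N-1}(j+1)^{-1}$. Then $w\ge w_1=ys_k\ge y\ln\frac{N+1}{k+1}$, which gives the lower bound. Jensen's inequality gives $e_\alpha\le y^\alpha$, and the upper bounds follow.

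For $|\zeta|\le C/\Lambda$ we have $|1-z|\sim\delta$ and
$$e_z=y\exp\big[(1-z)s_k+O(\delta^2\min(s_k,1))\big],\qquad s_k=\ln(1/y)+O(1).$$
This gives the estimate for $e_z$. It also gives
$$w_z=y\int_0^{s_k}e^{\delta s}\big(e^{-\zeta s}+O(\delta)\big)ds.$$
Replacing $e^{-\zeta s}$ by $e^{-\zeta s_k}$ causes a relative error $O(|\zeta|/\delta)=o(1)$. ∎

Put $\omega_j=2\pi j/P$ and $\Omega_J=\bigcup_{|j|\le J}\{\omega\in\mathbb R:|\omega-\omega_j|\le J^3/T\}$.

**Lemma 2.** *(a) For each integer $j$, locally uniformly in $\theta\in\mathbb C$,*
$$n^2[1-F(\alpha+i\omega_j+\theta/T)]\to\theta+2\pi^2j^2 .$$
*Hence $F=1$ has roots $z_j=\alpha+\zeta_j$ with $T(\zeta_j-i\omega_j)\to-2\pi^2j^2$, $\zeta_0=0$ and $\zeta_{-j}=\bar\zeta_j$.*

*(b) For $z=\alpha+1/T+i\omega$ and fixed $J\ge1$,*
$$\int_{\mathbb R\setminus\Omega_J}\frac{d\omega}{(1+\omega^2)|1-F(z)|^2}\le\Big(\frac CJ+o(1)\Big)\frac T{\Lambda^2}.$$

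*Proof.* We have
$$F(\alpha+\zeta)=\frac\delta{\delta-\zeta}\cdot\frac{Ne_{\alpha+\zeta}(1)-1}{Ne_\alpha(1)-1}.\tag8$$
For $|\zeta|\le\delta/2$, Eq. (2) turns this into
$$F(\alpha+\zeta)=\exp\Big[-P\zeta+\frac{\zeta^2}{2\delta^2}+O\Big(\frac{|\zeta|^3}{\delta^3}+|\zeta|^2+N^{-\delta/2}\Big)\Big].$$
Substitution and Hurwitz's theorem prove (a).

For (b), first let $|\omega|\le c\delta$ with $c$ small, and choose $j$ with $\omega_j$ nearest to $\omega$. Modulo $2\pi i$, the exponent is
$$-n^{-2}-\frac{\omega^2}{2\delta^2}-iP(\omega-\omega_j),$$
up to an error at most half the size of this real part. Hence
$$|1-F|\gtrsim P\big[(1+j^2)/T+|\omega-\omega_j|\big].$$
Integrating off $\Omega_J$ and summing over $j$ gives $CT/(JP^2)$.

For $|\omega|>c\delta$, Eq. (8) bounds $|F|$ away from $1$. This region contributes $O(1)=o(T/\Lambda^2)$. ∎

We define
$$X_j=P^{-1}e^{-\zeta_jL}Z_{w_{z_j}},\qquad \hat Z_j=e^{(\zeta_j-i\omega_j)L}X_j .$$
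The $X_j$ are exact martingales. The $\hat Z_j$ will converge to the Fourier coefficients of $\mathcal Z$.

## IV. ANALYSIS OF THE FLUCTUATIONS FOR $N\to\infty$

We assume $W(0)\ge\delta^{-1/2}$. Define
$$Q_t=\int_0^te^{2H}\Sigma w^2\,ds,\qquad \Xi_m=e^Hw(K_m),\qquad \Pi=e^{2H}N^{-2\alpha}\sum_{m\ne j}\phi(K_m,K_j),$$
where
$$\phi(k,l)=\Big(\frac{kl}{k+l}\Big)^{2\alpha}\Big(2-\frac{k+l}N\Big).$$
Fix $\nu\in(2,3)$ with $\nu(1-a)<1$, which is possible since $a>1/2$. Put $\eta=(\nu-2)/20$, and fix $S>0$ and $R\ge2$. Let $\tau$ be the first time at which one of the following holds:
$$L\ge ST,\quad Z_w\ge R\Lambda,\quad Q\ge R^3\Lambda^2,\quad e^H\ge\Lambda^4,\quad \Pi\ge\delta^{3/4}\Lambda^2,\quad \max_m\Xi_m\ge\delta^\eta\Lambda .$$
The upward jumps of $Z_w$, $Z_v$ and $\Xi_m$ are $o(1)$, so bounds on them persist at $\tau$. Constants may depend on $S$, and also on $R$ unless we say otherwise.

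Lemma 1 gives $\Sigma y^\alpha\lesssim x+\delta W$ and $W\le\Lambda N^\delta$. Therefore
$$e^{H_0}\le\delta^{1/2}\Lambda,\qquad e^{H_0}\Sigma y^\alpha(0)\lesssim\delta^{1/2}\Lambda,\qquad \Pi_0\lesssim\delta\Lambda^2,\qquad |H_0|=o(\Lambda).\tag9$$
Since $t=\alpha L_t+H_t-H_0$, we have $\tau\lesssim T$.

Call a term *negligible* if it is $O((1+\lambda)\Lambda^{-5})$ on $[0,\tau]$. Its time integral is then $o(1)$. Call an arm *small* if $y<\Lambda^{-30}$. The sum of $\Lambda^2y^{2\alpha}$ over small arms is negligible, even after multiplication by $e^{2H}$ or $e^{\nu H}$. For all other arms,
$$\ell:=1+\ln(1/y)\lesssim\ln\Lambda,\qquad w=(1+o(1))\,y\ln(1/y)\lesssim v\ln\Lambda.\tag{10}$$

For $f=v$, $f=w_{z_j}$, or $f=w_z$ with $\operatorname{Re}z=\alpha+1/T$, we have $|\mathcal Yf|\lesssim y^\alpha/\delta$ and $|f(1)|\lesssim1/(\varepsilon N)$. For these $f$, the last two terms of (7) are negligible, uniformly in $\operatorname{Im}z$.

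We first approximate the observables by finitely many modes. Put $f_0=v$. For $0<u<1$, put $k_u=\lceil N^u\rceil$ and $f_u=\delta^{-1}e_\alpha(k_u)1_{\{k\ge k_u\}}$. Define
$$Z^{J,u}=\sum_{|j|\le J}e^{2\pi ij(L/P-u)}\hat Z_j=\frac1P\sum_{|j|\le J}e^{-2\pi iju}Z_{w_{z_j}}.$$

**Lemma 3.** *For $u\in[0,1)$, with $C$ independent of $J$ and $R$,*
$$\mathrm E\int_0^\tau|Z_{f_u}-Z^{J,u}|^2dL\le\Big(\frac CJ+o(1)\Big)\frac T{\Lambda^2}\big(R^2\Lambda^2+\mathrm EQ_\tau\big).$$

*Proof.* Let $\zeta=1/T+i\omega$ and $z=\alpha+\zeta$. For a function $g$, set
$$\mathcal M(g)=Z_g(0)-e^{-\zeta L_\tau}Z_g(\tau)+M_\tau,$$
where $M$ is the martingale part of $e^{-\zeta L}Z_g$. By (6),
$$\int_0^\tau e^{-\zeta L}Z_f\,dL=\mathcal M(g)\qquad\text{if}\quad(\mathcal Y-z)g+\varepsilon Ng(1)y=-f.$$
For $f=w_{z_j}$, a solution is $g=w_{z_j}/(\zeta-\zeta_j)$. For $f=f_u$, a solution is $g=\rho+\varepsilon N\rho(1)w_z/(1-F(z))$, where $(\mathcal Y-z)\rho=-f_u$. Explicitly,
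$$\rho=\frac{w_z-v}{2-z}\quad(u=0),\qquad \rho(k)=\frac{e_\alpha(k_u)\,e_z(k\wedge k_u)}{\delta z\,e_z(k_u)}\quad(u>0).$$
Thus the Fourier transform, in the variable $L$, of $e^{-L/T}(Z_{f_u}-Z^{J,u})1_{\{t<\tau\}}$ is $\mathcal M(\rho)+\mathcal M(\tilde g)$, with
$$\tilde g=\frac{\varepsilon N\rho(1)}{1-F(z)}\,w_z-\sum_{|j|\le J}\frac{e^{-2\pi iju}}{P(\zeta-\zeta_j)}\,w_{z_j}.$$
Put $\mathcal E=R^2\Lambda^2+\mathrm EQ_\tau$.

*The term $\rho$.* For $u=0$ we have $|\rho|\lesssim w/(1+|\omega|)$. For $u>0$,
$$|z\rho(k)|\le e_\alpha(k\wedge k_u)/\delta\le2w+N^{-(1-u)/4}y.$$
To check the second inequality, use $e_\alpha=y+\delta w$ when $y^2\le k_u/N$, and use $e_\alpha(k_u)\le(k_u/N)^\alpha$ otherwise.

For $u>0$, the increment $\rho(k+1)-\rho(k)$ vanishes when $k\ge k_u$. Otherwise it is $O(\delta^{-1}y^\alpha\min(1/k,1/|z|))$. After integration over $\omega$, the second term in the square bracket of (7) is therefore $O(\lambda\delta^{-2}(k_u/N)^{1-2\delta})$. This contribution is negligible, and so is that of the third term. In both cases we obtain
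$$\int\mathrm E|\mathcal M(\rho)|^2d\omega\lesssim\mathcal E.$$

*The term $\tilde g$.* In both cases $|\varepsilon N\rho(1)|\lesssim1/(1+|\omega|)$. On the component of $\Omega_J$ around $\omega_j$, Lemmas 1 and 2(a) give
$$\varepsilon N\rho(1)\to e^{-2\pi iju},\qquad w_z=(1+o(1))w_{z_j},\qquad 1-F(z)=(1+o(1))P(\zeta-\zeta_j).$$
The leading terms of $\tilde g$ cancel there, so $|\tilde g|=o(n^2)w$. Since $\Omega_J$ has length $O(J^4/T)$, its contribution to $\int\mathrm E|\mathcal M(\tilde g)|^2d\omega$ is $o(n^4/T)\mathcal E=o(T/\Lambda^2)\mathcal E$.

Off $\Omega_J$, Lemma 2(b) bounds the first term of $\tilde g$. By Cauchy–Schwarz, the sum over $j$ contributes at most $CJ^2\cdot T/(P^2J^3)\cdot\mathcal E$. Plancherel's theorem and $T/\Lambda^2\to\infty$ complete the proof. ∎

On $[0,\tau]$ we have $|\hat Z_j|\le2R$ for large $N$. Hence, with $C$ independent of $J$ and $R$,
$$\mathrm E\int_0^\tau Z_v^2\,dL\le CJ^2R^2T+\Big(\frac CJ+o(1)\Big)\frac T{\Lambda^2}\mathrm EQ_\tau.\tag{11}$$
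For fixed $R$, the right-hand side is $O(T)$.

The next lemma shows that two popular arms rarely coexist.

**Lemma 4.** *We have*
$$\mathrm E\Pi_\tau\lesssim\delta\Lambda^2,\qquad \mathrm E\int_0^\tau e^{2H}\sum_{m\ne j}\frac{y_m^2y_j^2}{x^2}\,dt\lesssim\delta\Lambda^2\ln\Lambda .$$
*Moreover, for $t<\tau$,*
$$e^H(x-\max_my_m)\lesssim\delta^{1/4}\Lambda.\tag{12}$$

*Proof.* Let $f=N^{-\alpha}\sqrt k$ and $U=Z_f+4\delta Z_v$. We have $\mathcal Yf\le f/2$ and $\varepsilon Nf(1)\le2\delta$. By (6), the drift of $U$ is at most
$$\lambda(-U/4-\delta Z+7\delta Z_v).$$
By (7), its bracket density is at most $32\delta^2\,dQ/dt$ plus a negligible term. Itô's formula for $U^2$, together with (9), (11) and $\delta T\lesssim\Lambda^2$, gives
$$\mathrm E\int_0^\tau(U^2+\delta ZU)\,dL\lesssim\delta\Lambda^2.\tag{13}$$

The function $g=kl/(k+l)$ is concave and homogeneous of degree one, and its partial derivatives lie in $[0,1]$. Writing $\mathcal Y_k,\mathcal Y_l$ for $\mathcal Y$ acting on each variable, we get
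$$(\mathcal Y_k+\mathcal Y_l)g^{2\alpha}\le2\alpha g(g+1)^{2\alpha-1}\le2\alpha g^{2\alpha}+C\sqrt{kl}.$$
It follows that
$$(\mathcal Y_k+\mathcal Y_l)\phi\le2\alpha\phi+C\sqrt{kl}-g^{2\alpha}(k+l)/N.$$
Each pair is removed at rate $2$, and a new arm adds at most $4\Sigma\sqrt k$ to $\sum\phi$. The drift of $\Pi$ is therefore at most
$$\lambda\Big[CU^2+C\delta ZU-e^{2H}\sum_{m\ne j}\frac{y_m^2y_j^2}{y_m+y_j}\Big].$$
Put $\Phi=\sum_{m\ne j}y_m^2y_j^2$. From (9) and (13),
$$\mathrm E\Pi_\tau+\mathrm E\int_0^\tau e^{2H}\frac\Phi x\,dL\lesssim\delta\Lambda^2.\tag{14}$$

We now pass from $dL$ to $dt$. Let $H^*=4\ln\Lambda$. Up to negligible terms, the drift of $e^{2H}\Phi$ is at most $6\lambda e^{2H}\Phi$. Also $(H^*-H)e^{2H}\le2H^*(e^{2H}+\Lambda^{-8})$. Hence the nonnegative process $(H^*-H)e^{2H}\Phi$ has drift at most
$$-e^{2H}\Phi+C(\ln\Lambda)\lambda e^{2H}\Phi$$
plus a negligible term. Its initial value is $O(\delta\Lambda^2\ln\Lambda)$. By (14), $\mathrm E\int_0^\tau e^{2H}\Phi\,dt\lesssim\delta\Lambda^2\ln\Lambda$. The second claim follows from this, (14), and $x^{-2}\le1+2\lambda/(Ax)$.

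Finally, rank the arms as $y_{(1)}\ge y_{(2)}\ge\cdots$. Then $e^{2H}\sum_i(i-1)y_{(i)}^2\le2\Pi$. By Cauchy–Schwarz, the ranks $2\le i\le\exp(\delta^{-1/4})$ contribute $O(\delta^{1/4}\Lambda)$ to (12). For higher ranks $y_{(i)}\le1/i$, so $y\le2\delta^{1/4}w$ by Lemma 1. These ranks contribute at most $2\delta^{1/4}Z_w$. ∎

In particular, on $[0,\tau]$,
$$Z_v\lesssim\delta^\eta\Lambda.\tag{15}$$

**Lemma 5.** *We have $\mathrm E\int_0^\tau e^{2H}\Sigma(yw)\,dL\lesssim\Lambda^2$ and $\Pr(\max_m\Xi_m(\tau)\ge\delta^\eta\Lambda)\to0$.*

*Proof.* For $r\in\{2,\nu\}$, Taylor's formula and $\mathcal Yw=\alpha w-y$ show that $\sum_m\Xi_m^r$ has drift
$$e^{rH}\,\Sigma\big[(r-1)w^r-r\lambda yw^{r-1}\big]$$
up to a negligible term. The case $r=2$ gives the first claim.

For $r=\nu$, choose $\kappa\in(0,1)$ with $\nu[1-A(1-\kappa)^2]\le1$ for large $N$. If an arm satisfies $x-y\le\kappa y(1-y)$, then
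$$\lambda y\ge A(1-\kappa)^2(1-y)\ge A(1-\kappa)^2w,$$
so its term in the drift is nonpositive. Any other arm has $e^Hy(1-y)\lesssim\delta^{1/4}\Lambda$, by (12). By (10), it is either small or has $\Xi_m\lesssim\delta^{1/4}\Lambda\ln\Lambda$. Thus
$$\mathrm E\sum_m\Xi_m^\nu(\tau)\lesssim(\delta^{1/2}\Lambda)^{\nu-1}\Lambda+(\delta^{1/4}\Lambda\ln\Lambda)^{\nu-2}\,\mathrm EQ_\tau+1\lesssim\delta^{4\eta}\Lambda^\nu .$$
Markov's inequality finishes the proof, since $\nu<4$. ∎

We can now identify the strength of the noise.

**Lemma 6.** *For fixed $j,l$ and $\zeta=\zeta_j+\zeta_l$,*
$$\mathrm E\sup_{t\le\tau}\Big|\int_0^te^{-\zeta L}\big(dQ-\sigma^2\delta Z_v^2\,dL\big)\Big|=o(\Lambda^2).$$

*Proof.* We build a corrector from the motion of one popular arm among many unpopular ones. Let $y$ be the share of that arm and $d=x-y$ the share of the others. The motion is $\dot y=\lambda y$, $\dot d=(\lambda-1)d$, with solution
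$$y(t)=e^{-At}y+A\int_0^te^{-A(t-s)}\frac{ye^s}{ye^s+d}\,ds.\tag{16}$$
Let $\sigma_A^2$ be given by (4) with $A$ in place of $a$, so that $\sigma_A^2\to\sigma^2$. Define
$$I(y,d)=y^2\int_0^\infty e^t\ln^2y(t)\,dt,\qquad I_0=I-\sigma_A^2yd,\qquad g=yd+\frac{2I_0}{\sigma_A^2}=\frac{2I}{\sigma_A^2}-yd.$$
Differentiation along the motion gives
$$\lambda(y\partial_y+d\partial_d-2)g-d\partial_dg+g=-\frac2{\sigma_A^2}\,y^2\ln^2y.\tag{17}$$
Appendix A proves that, for $i+i'\le2$,
$$|\partial_y^i\partial_d^{i'}I_0|\lesssim\ell^2y^{2-i}x^{-i'},\qquad\text{and}\qquad I\lesssim(1-y)^2\quad\text{if }y\ge\tfrac12.\tag{18}$$

Put $V=e^{2H}\sum_mg(y_m,x-y_m)$. We expand its drift to first order in each jump, treating the removal of arm $m$ exactly in the $m$th summand. By (17), the result is
$$2\delta\lambda V-\frac2{\sigma_A^2}e^{2H}\Sigma(y^2\ln^2y).\tag{19}$$
There are three errors.

- Copying leaves a second-order remainder $O(\lambda e^{2H}\Lambda^2/N)$, by (18). This is negligible.
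- New arms contribute $O(\varepsilon\lambda e^{2H}\Lambda^2)$, which is also negligible.
- The removal of another arm $m'$ leaves a remainder $O(e^{2H}\ell^2y_m^2y_{m'}^2/x^2)$ in the $m$th summand. Use Taylor's formula if $y_{m'}\le x/2$, and bound the three $I_0$ terms separately otherwise. By (10) and Lemma 4, the expected integral of these remainders is $O(\delta\Lambda^2\ln^3\Lambda)$.

Next we compare $V$ with $Z_v^2$. Write $s_2=\Sigma y^2$. The terms $yd$ sum to $x^2-s_2$, and
$$|x^2-s_2-(x-s_2)^2|=s_2|2x-1-s_2|\lesssim\Sigma\big(y^2(1-y)\big).$$
The inequality is clear if all $y_m\le1/2$. Otherwise it follows from $|2x-1-s_2|\le4(1-y_{(1)})$. Also $|I_0|\lesssim\ell^2y^2(1-y)$ by (18). Lemma 5 now gives
$$\mathrm E\int_0^\tau|V-Z_v^2|\,dL\lesssim\Lambda^2\ln^2\Lambda.\tag{20}$$

We also have $|V|\lesssim Z_v^2\ln^2\Lambda+1$. If all $y_m\le1/2$, this follows from (18) and $x\lesssim\Sigma v$. If $y_{(1)}>1/2$, the term $-y_{(1)}(x-y_{(1)})$ of the largest arm cancels the terms $yd$ of the other arms up to $O((1-y_{(1)})^2)$. The remaining terms are bounded by (18), and $1-y_{(1)}\lesssim\Sigma v$. By (15), we conclude that $|V|=o(\Lambda^2)$ uniformly on $[0,\tau]$.

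Since $\zeta=o(\delta)$ and $|e^{-\zeta L}|\lesssim1$, Eqs. (10), (11), (19) and (20) show that $e^{-\zeta L}V$ has drift
$$\frac2{\sigma^2}e^{-\zeta L}\Big(\sigma^2\delta\lambda Z_v^2-\frac{dQ}{dt}\Big),$$
up to an error whose expected absolute integral is $o(\Lambda^2)$. The expected absolute integral of the whole drift is $O(\Lambda^2)$. Itô's formula for $|e^{-\zeta L}V|^2$ then bounds the expected quadratic variation of the martingale part by $o(\Lambda^4)$. Doob's inequality proves the lemma. ∎

**Lemma 7.** *With $C$ independent of $R$, $\limsup_N\Pr(L_\tau<ST)\le C/R$.*

*Proof.* The nonnegative martingale $Z_w$ starts from $P\le\Lambda$, so it reaches $R\Lambda$ with probability at most $1/R$. Lemmas 4 and 5 dispose of $\Pi$ and $\Xi_m$.

For $Q$, combine Lemma 6 at $\zeta=0$ with (11). Since $\delta T\lesssim\Lambda^2$, we can choose $J$, independently of $R$, so that the term $\mathrm EQ_\tau$ on the right is absorbed. This gives $\mathrm EQ_\tau\le CR^2\Lambda^2+o(\Lambda^2)$, and Markov's inequality applies.

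Finally, $H$ can increase only when $\alpha\lambda\le1$, which forces $x\gtrsim1$. So stopping through $H$ implies $Z_\tau\gtrsim\Lambda^4$. Equation (6) with $f=v$ gives $\mathrm E\int_0^\tau Z\,dL\lesssim\Lambda T$. With $f=y$, it shows that $Z$ has drift $(\delta+\varepsilon)\lambda Z$. Hence $\mathrm EZ_\tau\lesssim\Lambda^3$, and this way of stopping has probability $O(1/\Lambda)$. ∎

## V. KPZ LIMIT AND ECHO CHAMBER

**Proof of Theorem 2.** Let $t_S$ be the time at which $L$ reaches $ST$, with $S$ arbitrary. By Lemma 7 we may let $R\to\infty$ after $N\to\infty$. Then $\sup_{t\le t_S}|\hat Z_j|$ is tight for each $j$, and Lemma 3 gives, for all $c>0$,
$$\lim_{J\to\infty}\limsup_N\Pr\Big(\frac1T\int_0^{t_S}|Z_{f_u}-Z^{J,u}|^2dL>c\Big)=0.\tag{21}$$
By Lemma 1, $w_{z_j}=(1+o(1))w$ for arms that are not small. So (7), Lemma 6 and (3) give
$$\sup_{t\le t_S}\Big|\langle X_j,X_l\rangle_t-\frac{\beta^2}T\int_0^te^{-(\zeta_j+\zeta_l)L}Z_v^2\,dL\Big|\to0\quad\text{in probability}.\tag{22}$$

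*Step 1: tightness.* Use the clock $s=(L_t+t/\Lambda)/T$. It is continuous and strictly increasing, and it equals $L/T+o(1)$ on $[0,\tau]$. Choose $R=R_N\to\infty$ so slowly that $\Pr(\tau<t_S)\to0$. The stopped martingales $X_j$ have jumps $O(\delta^\eta)$. By (21), (22) and the tightness of $\sup|\hat Z_j|$, their brackets are tight with continuous limits.

Martingales with such brackets are tight ([15], Theorem VI.4.13). Because the jumps vanish uniformly, the limits are continuous local martingales, and their brackets are the limits of the brackets. Along a subsequence, Skorokhod's representation lets us assume that $\hat Z_j\to\mathcal Z_j$ uniformly on $[0,S]$ for every $j$. Then $X_j\to e^{2\pi^2j^2s}\mathcal Z_j$. Lemma 1 gives $\mathcal Z_j(0)=\int e^{-2\pi ij\xi}\mu(d\xi)$.

*Step 2: identification.* Put $\mathcal Z^J(s,\xi)=\sum_{|j|\le J}\mathcal Z_j(s)e^{2\pi ij\xi}$. Since $T/P\to\infty$, averages of continuous functions along the line $(L/T,L/P)$ converge to their averages over $[0,S]\times\mathbb T$. Applying this to $|Z^{J,0}-Z^{J',0}|^2$ and using (21), we see that $\mathcal Z^J$ converges in probability in $L^2([0,S]\times\mathbb T)$. Call the limit $\mathcal Z$.

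The same averaging in (22) shows that the local martingales $m_j=\mathcal Z_j-\mathcal Z_j(0)+2\pi^2j^2\int\mathcal Z_j\,ds$ satisfy
$$\langle m_j,m_l\rangle_s=\beta^2\int_0^s\!\!\int_{\mathbb T}e^{-2\pi i(j+l)\xi}\mathcal Z^2\,d\xi\,ds'.$$
By the usual martingale representation [16], on an enlarged space there is a white noise with $dm_j=\beta\int e^{-2\pi ij\xi}\mathcal Z\,\mathcal W(ds,d\xi)$. Thus $\mathcal Z$ solves (5) in Fourier form.

Let $\Delta$ be the difference between $\mathcal Z$ and the mild solution driven by this noise. Let $\tau'\le S$ be the time at which $\int\|\Delta\|_2^2\,ds$ reaches a given level. Solving for each Fourier coefficient and using Itô's isometry gives
$$\mathrm E\int_0^{\tau'}e^{-\theta s}\|\Delta\|_2^2\,ds\le\Big(\sum_j\frac{\beta^2}{\theta+4\pi^2j^2}\Big)\,\mathrm E\int_0^{\tau'}e^{-\theta s}\|\Delta\|_2^2\,ds .$$
For large $\theta$ this forces $\Delta=0$. So the limit is the mild solution, and the whole sequence converges. Under the Skorokhod coupling, (21) gives
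$$\frac1T\int_0^{t_S}1\wedge\big|Z_{f_u}-\mathcal Z(L/T,L/P-u)\big|\,dL\to0\quad\text{in probability}.\tag{23}$$

*Step 3: return to real time.* The process $Z_w/P$ converges uniformly to $\mathcal Z_0$, which is continuous and positive. So the empty state is avoided with probability tending to one, and our modification of it has no effect.

This convergence and $W\le\Lambda N^\delta$ bound $H$ from below by $-o(\Lambda)$, while $H\le4\ln\Lambda$. Hence $t=\alpha L_t+o(\Lambda)$ uniformly. We may therefore replace $(L/T,L/P)$ by $(t/T,t/(\alpha P))$ in (23). Also, the time average of $\lambda$ tends to $1$.

The drift of $x$ is $A(1+\varepsilon)(1-x)-x$, and its bracket density is bounded. So the time average of $x$ tends to $x_*$. Regarding $\lambda$ as a function of $x$, we have $\lambda(x_*)\to1$ and
$$\lambda(x)=\lambda(x_*)+\lambda'(x_*)(x-x_*)+\frac{A(x-x_*)^2}{x\,x_*^2}.$$
It follows that the time average of $(x-x_*)^2/x$ tends to zero. By Cauchy–Schwarz, so does that of $|\lambda-1|$. We may therefore replace $dL$ by $dt$ in (23).

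The drift of $(x-x_*)^2$ is $\Sigma y^2+O(|x-x_*|)+o(1)$. Thus $\Sigma y^2\to0$ and $\Sigma v\to x_*$ in time average. Finally,
$$Z_{f_0}=e^H\Sigma v,\qquad Z_{f_u}=(1+o(1))\,x_*e^{H}e^{D_t(u)}\quad(u>0).$$
Since $\mathcal Z$ is continuous and positive for $s>0$, we can take logarithms in (23). Using the horizon $S+1$ in place of $S$ covers all $t\le ST$. ∎

**Proof of Theorem 1.** Let $\varphi$ be a bounded, uniformly continuous function of $(D_{t+t_i}(u_i))_i$, extended boundedly to the value $-\infty$. By stationarity, $\mathrm E\varphi$ equals the expected average of $\varphi$ over $t\in[0,ST]$. By Appendix B, we may start this average when $W$ first reaches $\delta^{-1/2}$, with an error $o(1)$.

The probability measures on $\mathbb T$ form a compact space. Along a subsequence, the random measures $\mu_N$ at this entrance time therefore converge in law to some $\mu$. The strong Markov property, Skorokhod's representation and Theorem 2 give
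$$\mathrm E\varphi\to\frac1S\int_0^S\!\!\int_{\mathbb T}\mathrm E\,\varphi\Big(\big(h(s,\xi+\xi_i-u_i)-h(s,\xi+\xi_i)\big)_i\Big)\,d\xi\,ds,$$
where $h$ starts from $\mu$. Now let $S\to\infty$. The increments of $h$ converge in law to those of $\beta B$, whose law is invariant under rotations. The resulting limit does not depend on the subsequence. ∎

Theorem 1 describes a literal echo when $b>0$. The variable $D_0(u)$ has limiting variance $b^3\sigma^2u(1-u)$. Nevertheless, $D_{r\alpha P}(u)-D_0(u)\to0$ in probability for all integers $r=o(\Lambda^{4/3})$. Each arm lives for a time of order one, but the same random pattern returns after this many periods of length about $\ln N$.

## VI. CONCLUSIONS

For the continuous-time model with infinitely many good arms, under assumption (A), we have proved the following.

1. **Anomalous exponent.** The stationary tail exponent is $\alpha=1-\delta<1$, in place of the mean field value $\gamma>1$.
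2. **Loss of self-averaging.** The deviation from this power law vanishes for $b=0$. For $b>0$ it is a Brownian bridge with variance parameter $b^3\sigma^2$. Self-averaging is thus lost at $\ln\frac1{1-p}\asymp(\ln N)^{2/3}$.
3. **Echo.** For $b>0$, the stationary deviation recurs with period $\alpha P\sim\ln N$ over all times $o((\ln N)^{7/3})$.
4. **KPZ dynamics.** For $b>0$, on the time scale $T\sim b^2(\ln N)^{7/3}$, the deviation and the integrated ratio of uninformed to informed agents follow the KPZ equation on a circle, in the time-averaged sense of Theorem 2. For $b=0$, the limit of $e^h$ is the heat equation.

Several problems remain. For $q_O\le q_C/2$ the integral $\sigma^2$ diverges, and we expect a heavy-tailed noise when the inequality is strict. For $b=\infty$, including $1-p=N^{-c}$, the noise is strong and our argument does not apply. It is natural to ask whether the KPZ fixed point appears there. We have also not treated finitely many good arms or the discrete-time updating of [2].

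## APPENDIX A: PROOF OF EQ. (18)

Fix $y_0>0$ and $d_0\ge0$ with $x_0=y_0+d_0\le1$, and put $\ell=1+\ln(1/y_0)$. Consider complex $y,d$ with $|y-y_0|\le y_0/10$ and $|d-d_0|\le x_0/10$. By Cauchy's estimates, the first part of (18) follows if $I_0$ is analytic and $O(\ell^2y_0^2)$ on this polydisc.

The fraction in (16) differs from its value at $(y_0,d_0)$ by a relative error at most $3/8$. The same is then true of $y(t)$, so $\ln y(t)$ is analytic. The real solution $y_0(t)$ is at least $y_0$. For $t\ge1$, it is also $\gtrsim\min(y_0e^t/d_0,1)$. Fix $\kappa$ with $1/2<\kappa<\min(a,1)$.

*Case $y_0>d_0$.* Equation (16) gives $|1-y(t)|\lesssim e^{-\kappa t}$. Hence $|I|\lesssim\ell^2y_0^2$, and also $|yd|\lesssim y_0^2$. For real $y\ge1/2$ we have $d\le1-y$, and (16) gives $0\le1-y(t)\lesssim(1-y)e^{-\kappa t}$. This proves the second part of (18).

*Case $y_0\le d_0$.* Put $r=y/d$ and $r_0=y_0/d_0\in[y_0,1]$. Let $Y$ be as in (4), with $A$ in place of $a$. Then
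$$y(t)=Y(re^t)+e^{-At}(y-Y(r)),\qquad \sigma_A^2yd=y^2\int_{\mathbb R}e^t\ln^2Y(re^t)\,dt .$$
The second identity is a change of variables for real $r$, and it extends by analyticity. Thus
$$\frac{I_0}{y^2}=\int_0^\infty e^t\big[\ln^2y(t)-\ln^2Y(re^t)\big]dt-\int_{-\infty}^0e^t\ln^2Y(re^t)\,dt.$$
We have $|Y(re^t)|\asymp\min(r_0e^t,1)$ and $|1-Y(re^t)|\lesssim(r_0e^t)^{-\kappa}$. The range $t\le1$ contributes $O(\ell^2)$. For $t\ge1$,
$$|\ln y(t)-\ln Y(re^t)|\lesssim\frac{r_0e^{-At}}{\min(r_0e^t,1)}.$$
While $r_0e^t\le1$, both logarithms are $O(\ell)$, so the integrand is $O(\ell e^{-At})$. Afterwards both are $O((r_0e^t)^{-\kappa})$, so the integrand is $O((r_0e^t)^{1-2\kappa})$. Since $\kappa>1/2$, the total is $O(\ell^2)$. All these integrals converge uniformly on the polydisc, which gives analyticity. ∎

## APPENDIX B: ENTRANCE FROM AN ARBITRARY STATE

We show that the original process reaches $\{W\ge\delta^{-1/2}\}$ from any state in expected time $O(\delta^{-3/2})=o(\Lambda)$.

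Put $f(k)=k^{1-2\delta}/(\varepsilon N)$. Then $\mathcal Yf\ge(1-4\delta)f$ and $\max f=o(\delta^2)$. By Lemma 1 and $\varepsilon N^\delta\sim\delta$, we have $f\lesssim w$ for $k\le N^{3/4}$ and $f\le y$ for larger $k$. Thus $\Sigma f\lesssim\delta^{-1/2}$ up to and including the entrance time, unless that time is zero.

Let $c=8\delta$ and $\Psi=\Sigma f/(x+c)$, so that $\Psi\lesssim\delta^{-3/2}$. By convexity of $x\mapsto1/(x+c)$, copying and searching together contribute to the drift of $\Psi$ at least
$$\frac{A(1-x)}2+\lambda\Psi\Big(\frac c{x+c}-5\delta\Big)\ge\frac{A(1-x)}2+\frac\lambda4\,\frac{c\Psi}{x+c}.$$
Removals contribute at least $-c\Psi/(x+c)-\max f/c$.

If $\lambda\ge4$, the terms containing $\Psi$ have a nonnegative sum. If $\lambda<4$, then either $\Psi=0$, or $x\gtrsim1$ and these terms are $O(\delta^{1/2})$. So the drift of $\Psi$ is at least $A(1-x)/2-o(1)$.

Before the entrance time, the drift of $\Psi-x/4$ is therefore at least $A(1-x)/4+x/4-o(1)$, which is bounded below by a positive constant. Optional stopping proves the claim. ∎

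## REFERENCES

[1] L. Rendell et al., Science **328**, 208 (2010).

[2] S. Mori, K. Nakayama, and M. Hisakado, *Phase transition of social learning collectives and "Echo chamber,"* arXiv:1607.01944.

[3] H. A. Simon, Biometrika **42**, 425 (1955).

[4] K. Nakayama et al., *Optimal learning dynamics of multi agents in restless multiarmed bandit game*, arXiv:2001.06244.

[5] N. Dori, H. Behar, H. Brot, and Y. Louzoun, *Family-size variability grows with collapse rate in Birth-Death-Catastrophe model*, arXiv:1803.01826.

[6] M. Kardar, G. Parisi, and Y.-C. Zhang, Phys. Rev. Lett. **56**, 889 (1986).

[7] G. Giacomelli and A. Politi, Phys. Rev. Lett. **76**, 2686 (1996).

[8] S. R. Dahmen and H. Hinrichsen, *Stochastic differential equations with time-delayed feedback and multiplicative noise*, arXiv:cond-mat/0703301.

[9] D. Pazó and J. M. López, Phys. Rev. E **82**, 056201 (2010).

[10] L. Bertini and G. Giacomin, Commun. Math. Phys. **183**, 571 (1997).

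[11] T. Alberts, K. Khanin, and J. Quastel, Ann. Probab. **42**, 1212 (2014).

[12] J. Berestycki, N. Berestycki, and J. Schweinsberg, Ann. Probab. **41**, 527 (2013).

[13] Y. Gu and T. Komorowski, *KPZ on torus: Gaussian fluctuations*, arXiv:2104.13540.

[14] A. Dunlap, Y. Gu, and T. Komorowski, *Fluctuation exponents of the KPZ equation on a large torus*, arXiv:2111.03650.

[15] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. (Springer, 2003).

[16] N. Konno and T. Shiga, Probab. Theory Relat. Fields **79**, 201 (1988).
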